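\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{A Two-Thirds Law for Network Formation with Incomplete Information and Negligible Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents learn the worth of a partner only by connecting to him, how many of their mistakes become permanent? Song and van der Schaar showed that low-value agents, whom nobody would accept under complete information, can stay in a network forever. We count these agents. We assume that a stranger is worth the cost of a link in expectation, that values are bounded away from zero, and that decay is absent or negligible (at most of order $N^{-2}$ per link among $N$ agents). Suppose that $n$ agents are individually worth a link, with $n\to\infty$. The limit network then has $(1+o(1))NS(n/N)$ members with high probability, where $S$ is given by a differential equation that contains no payoff parameter. If $n/N\to0$, this number is asymptotic to $(9n/2)^{2/3}N^{1/3}$. In that case almost every member has low value, almost every valuable agent is a leaf, and yet the outcome Pareto dominates the one under complete information. The proof rests on a law of large numbers for the subtree spanned by $n$ vertices in the random minimum spanning tree of the complete graph, valid however slowly $n$ grows.
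\end{abstract}

\section{Introduction}

How much of a network owes its existence to what its members once did not know? In the model of Song and van der Schaar \cite{SS}, randomly matched agents link to strangers on the strength of a prior, and discover their types afterwards. A disappointing partner may by then have acquired useful contacts, in which case the link is kept. Their examples show that low-value agents \textit{can} remain linked, \textit{can} hold central positions and \textit{can} raise welfare. We ask \textit{how many} of them remain along a typical selection path.

We answer this question when the prior is optimistic, values are bounded away from zero, and the decay factor is equal or very close to one (Assumptions 1 and 2). Call an agent \textit{valuable} if his own value covers the cost of a link, and suppose that $n$ of the $N$ agents are valuable. Under complete information the network ends up with exactly these $n$ members. Under incomplete information, for any $n\to\infty$, we determine the number of members up to a factor $1+o(1)$. When $n/N\to 0$ it is
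\[
(9/2)^{2/3}\,n^{2/3}N^{1/3}.
\]
Neither the exponents nor the constant depend on the cost, the values or the prior. The formula describes the stable network that is left after every link that anyone wishes to sever has been severed.

When valuable agents are rare in this sense, the possibilities found in \cite{SS} become the rule. Nearly all valuable agents have a single link, while each low-value member has at least two. Every member is also strictly better off than under complete information. If $n\le N^{1-\zeta}$ for a fixed $\zeta>0$, the same conclusions hold when agents draw Bayesian inferences from the whole formation history.

The reason is a separation of time scales. Most agents are connected after order $N$ periods, but a given link is reconsidered only after order $N^2$ periods. The agents therefore run Kruskal's algorithm almost undisturbed, and later remove every branch that contains no valuable agent. Most of our work goes into measuring what is left.

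\section{Literature Review}

The payoffs are those of the connections model \cite{JW}, and the matching process comes from \cite{Watts} and \cite{JWa}. The case without decay, in which redundant links are useless, is a standard benchmark \cite{BG}. For incomplete information, \cite{SS} compares the sets of networks that can emerge, bounds the best attainable welfare, and simulates the probability that at least one low-value agent remains linked. Later work considers foresighted agents \cite{SS2}, gradual learning of quality \cite{ZS} and biased beliefs \cite{ZC}. We know of no earlier asymptotic count of the members of the limit network in the model of \cite{SS}.

Our result also concerns the minimum spanning tree of the complete graph with random weights, which has mainly been studied at two scales. At the \textit{local} scale, Aldous \cite{Aldous} found the limit of the fringe subtree at a vertex. Addario-Berry \cite{AB} described the full local limit by attaching subcritical Poisson Galton--Watson trees to a growing cluster, and Angel and S\'enizergues \cite{AS} found the scaling limit of that infinite tree. Makowiec \cite{Mak} recently showed that its balls of radius $r$ have expected volume asymptotic to $r^3/36$. At the \textit{global} scale, the expected diameter is of order $N^{1/3}$ \cite{ABR}, and the rescaled tree converges to a space of Minkowski dimension three \cite{ABGM} and Hausdorff dimension three \cite{BM}.

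We borrow the attachment picture from \cite{Aldous,AB}. When $n/N$ stays away from zero, our count is a local quantity of the kind they study, and dimension three already suggests the exponent $2/3$. The new points are concentration and the exact constant over the whole range $n\to\infty$. For $n=o(N)$ the spanned subtree contains a vanishing fraction of the vertices and has unboundedly many branches, so its size does not follow from convergence at either scale. We also show that the strategic process is close enough to Kruskal's algorithm for the count to carry over.

Section 3 recalls the model, and Section 4 contains the main results. Section 5 treats Bayesian learning, and Section 6 lists open questions. Lemmas and propositions are proved in the Appendix.

\section{Model}

\subsection{Types and Payoffs}

The agents are $I=\{1,\dots,N\}$. Agent $i$ has a private type $k_i$ in a finite set $X$. Under the common prior, types are i.i.d.\ with full support. In an undirected network $\g$, agent $i$ receives
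\[
u_i(\g)=\sum_{j\ne i\text{ connected to }i}\delta^{d_{ij}-1}f(k_j)-c\,\deg_{\g}(i),
\]
where $d_{ij}$ is the distance, $c>0$ the cost of a link and $\delta\in(0,1]$ the decay factor. Agent $i$ is \textit{valuable} if $f(k_i)\ge c$ and \textit{low-value} otherwise. We write $R$ for the set of valuable agents, and put
\[
n=|R|,\qquad p=n/N,\qquad \eta=p^{1/3}.
\]

\subsection{The Formation Game}

The network is initially empty. In each period a uniformly random pair meets, and each of the two sees the other's component. Their link is formed or kept if and only if both consent. As in the stable optimistic equilibrium of \cite{SS}, an agent consents exactly when the link makes a non-negative contribution to his current expected payoff. Until Section 5 we use the \textit{simple updating rule}: agents who have ever been connected know each other's types, and all other beliefs equal the prior. A network is \textit{stable} if no further sequence of meetings changes it.

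We fix $c$ and a number $f_{\min}\in(0,c]$, put $r=\lceil 2c/f_{\min}\rceil$, and take $N\ge r$. The type set, the prior, $f$ and $\delta$ may depend on $N$. The following assumptions are in force in all statements about the game.

\begin{asm}
The prior mean of $f$ is at least $c$, and $f\ge f_{\min}$.
\end{asm}

\begin{asm}
$N^2(1-\delta)\max f<c$.
\end{asm}

If the prior mean is below $c$, no link ever forms \cite[Theorem 1]{SS}. Assumption 2 allows $\delta=1$. It is a quantitative form of the regime of $\delta$ near one considered in \cite[Propositions 2 and 3]{SS}.

The realized type vector is arbitrary, and probabilities refer to the meetings. Limits are taken as $N\to\infty$. An event holds \textit{with high probability} (whp) if its probability tends to one, and $o_P$ and $O_P$ have their usual meanings. The letter $C$ denotes absolute constants.

\section{Analysis}

\subsection{The Limit Network}

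\begin{prop}
The process converges almost surely to a stable network $\g^*$. If $n\le1$, it is empty. Otherwise it is a single tree that contains $R$ and has only valuable leaves. Whenever all valuable agents are connected, the smallest subtree of the current network containing them is $\g^*$.
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

It is convenient to let each pair meet at the points of an independent Poisson process of rate $1/N$. This does not change the law of the order of meetings. Let $G(\lambda)$ be the graph of pairs that have met by time $\lambda$. It is an Erd\H{o}s--R\'enyi graph with edge probability $1-e^{-\lambda/N}$. The \textit{weight} of a pair is its first meeting time, and $T$ is the minimum spanning tree for these weights. Thus a pair belongs to $T$ exactly when its first meeting joins two components of $G$.

\begin{lem}
Let $n\to\infty$ and $\Lambda=50+4\log n$. Whp $\g^*\subset G(\Lambda)$, and at most $\Lambda^{r+4}$ links of $\g^*$ lie outside $T$.
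\end{lem}

\begin{proof}
See Appendix.
\end{proof}

The error is a power of $\log n$ rather than of $\log N$, which is why $n$ may grow arbitrarily slowly.

\subsection{The Subtree Spanned by the Valuable Agents}

For $V\subset I$, let $\spn{V}$ be the smallest subtree of $T$ containing $V$, and let $|\spn V|$ be its number of vertices. For $\lambda>1$, let $\theta=\theta(\lambda)$ be the positive root of $1-\theta=e^{-\lambda\theta}$, and put
\[
q=1-\theta,\qquad \mu=\lambda q<1 .
\]
For $x\in[0,1]$, let $y(\lambda,x)$ be the unique root in $[0,1]$ of
\begin{equation}\label{y}
1-y=(1-x)e^{-\mu y}.
\end{equation}
For $p\in(0,1]$, define $x_p:(1,\infty)\to[0,1]$ by
\begin{equation}\label{ode}
x_p'=-q\,(1-x_p)\,y(\lambda,x_p),\qquad x_p(\infty)=p .
\end{equation}
Finally, put $y_p(\lambda)=y(\lambda,x_p(\lambda))$, $z_p=\theta x_p$ and
\[
S(p)=\int_1^\infty\theta'(\lambda)\,y_p(\lambda)\,d\lambda .
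\]
To interpret these quantities, move each valuable agent along $T$ to the nearest vertex of the giant component of $G(\lambda)$. Then $x_p(\lambda)$ is the fraction of the giant that is hit. The number $y_p(\lambda)$ is the probability that an agent who joins the giant at time $\lambda$ is kept forever.

\begin{lem}
Equation \eqref{ode} has a unique solution, and:
\begin{itemize}
\item[1.] For $\lambda=1+\varepsilon>1$,
\[
0\le p-z_p(\lambda)\le \frac{Cp^2}{\varepsilon^3},\qquad
\int_\lambda^\infty\theta'y_p\le\frac{Cp}{\varepsilon},\qquad
\int_1^\lambda\theta'y_p\le C\sqrt{p\varepsilon}.
\]
\item[2.] $S$ is continuous, $S(1)=1$, $S(p)>p$ for $p<1$, and $S(p)\sim(9p/2)^{2/3}$ as $p\to0$.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

Fix $a\in(0,1)$ and put $\lambda_0=1+a\eta$. Let $\Gamma_0$ be the vertex set of the largest component of $G(\lambda_0)$. It induces a subtree of $T$. Follow the path in $T$ from each agent of $R$ until it first reaches $\Gamma_0$. Let $R_0\subset\Gamma_0$ be the set of points so reached, and let $L$ be the number of vertices outside $\Gamma_0$ on these paths.

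\begin{lem}
If $n\to\infty$, then $|R_0|\ge2$ whp, and
$L=N\int_{\lambda_0}^\infty\theta'y_p+o_P(\eta^2N)$.
\end{lem}

\begin{lem}
If $n\to\infty$, there is an event $\mathcal G$, holding whp, such that $\E\big[|\spn{R_0}|\mathbf 1_{\mathcal G}\big]\le C\sqrt a\,\eta^2N$ for large $N$.
\end{lem}

\begin{proof}[Proofs]
See Appendix.
\end{proof}

\begin{thm}
Let $T$ be the minimum spanning tree of the complete graph on $N$ vertices with i.i.d.\ continuous weights, and let $R$ be a given set of $n$ vertices. If $n\to\infty$, then
\[
\frac{|\spn R|}{N\,S(n/N)}\to1\quad\text{in probability.}
\]
\end{thm}

\begin{proof}
The law of $T$ does not depend on the weight distribution, so we use the weights above. If $|R_0|\ge2$, then $|\spn R|=L+|\spn{R_0}|$. Lemma 3 and the last bound in part 1 of Lemma 2 therefore give
\[
\big||\spn R|-NS(p)\big|\le|\spn{R_0}|+C\sqrt a\,\eta^2N+o_P(\eta^2N).
\]
By Lemma 4 and Markov's inequality, for small $a$ the right side exceeds $a^{1/4}\eta^2N$ with probability at most $Ca^{1/4}+o(1)$. Since $a$ is arbitrary, the left side is $o_P(\eta^2N)$. Part 2 of Lemma 2 gives $S(p)\ge\eta^2/C$, which completes the proof.
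\end{proof}

\subsection{Comparison with Complete Information}

Under complete information nobody accepts a low-value singleton, and Assumption 2 rules out cycles. The limit is then a tree whose vertex set is $R$. Let $M$ be the number of agents who have a link in $\g^*$, the limit under incomplete information.

\begin{thm}
Under Assumptions 1 and 2, for any sequence of type vectors with $n\to\infty$:
\begin{itemize}
\item[1.] $M=(1+o_P(1))\,N\,S(n/N)$.
\item[2.] If also $n/N\to0$, then
\[
M=(1+o_P(1))\,(9n/2)^{2/3}N^{1/3}.
\]
Moreover, all but $o_P(n)$ valuable agents have exactly one link, while every low-value member has at least two.
\end{itemize}
\end{thm}

\begin{proof}
Let $U$ be the set of endpoints of the links of $\g^*$ outside $T$. By Lemma 1, $|U|\le2\Lambda^{r+4}$ whp. By Proposition 1, $\g^*$ is a union of paths between valuable agents. Each such path consists of links outside $T$ and of paths in $T$ with both ends in $R\cup U$. Hence
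\begin{equation}\label{incl}
\g^*\subset\spn{R\cup U}\cup(\g^*\setminus T),
\end{equation}
and $M\le|\spn R|+|U|\operatorname{diam}T$. Conversely, replace each link of $\g^*\setminus T$ by the path in $T$ between its ends. The result is a connected subgraph of $T$ containing $R$. The two observations give, whp,
\[
\big|M-|\spn R|\big|\le2\Lambda^{r+4}\operatorname{diam}T .
\]
By \cite{ABR}, $\E\operatorname{diam}T=O(N^{1/3})$. As $\Lambda^{r+4}=o(n^{2/3})$, the difference is $o_P(\eta^2N)$. Theorem 1 and Lemma 2 now give both formulas.

Suppose that $p\to0$. An agent $i\in R$ fails to be a leaf of $\spn R$ only if $i\in\spn{R\setminus\{i\}}$. By symmetry this has probability at most $\E|\spn R|/(N-n+1)$, which tends to zero by Theorem 1. Adding a vertex to the spanning set attaches at most one path, and so destroys at most one leaf. By \eqref{incl}, all but at most $2|U|=o_P(n)$ leaves of $\spn R$ are therefore leaves of $\g^*$. Finally, no low-value agent is a leaf, by Proposition 1.
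\end{proof}

If types are drawn from a fixed prior under which an agent is valuable with probability $p$, the network retains a fraction $S(p)>p$ of the population. Part 2 covers a population that is much worse than its members expect. It also covers correct priors under which valuable agents are rare but valuable enough to meet Assumption 1. In either case there are about $2.73\,(N/n)^{1/3}$ low-value members for each valuable one. Enlarging the population by low-value agents alone makes the permanent network larger, because it lengthens the routes by which the valuable agents first find one another.

\subsection{Social Welfare}

Proposition 3 of \cite{SS} compares the best networks attainable in the two information settings. Theorem 2 lets us compare typical networks, agent by agent.

\begin{prop}
Let $n\to\infty$, and compare $\g^*$ with any limit network under complete information.
\begin{itemize}
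\item[1.] If $n/N$ is bounded away from one, then whp every member of $\g^*$ is strictly better off, and every other agent is equally well off.
\item[2.] If $n/N\to0$ and $f$ takes two fixed values $f_L<c\le f_H$, the ratio of total payoffs is
\[
(1+o_P(1))\,\frac{f_L}{f_H}\Big(\frac92\Big)^{4/3}\Big(\frac Nn\Big)^{2/3}.
\]
\end{itemize}
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

A low-value agent benefits every member of the network, but no single member finds him worth a link. His place between valuable agents is what makes his neighbors willing to pay for him.

\section{Alternative Updating Rules}

Under \textit{Bayesian learning by formation history} \cite[Section 5]{SS}, everyone observes each meeting and the network that results. An agent conditions the prior on this history, on his own type, and on the types of those to whom he has been connected. As before, he consents when his expected gain is non-negative. Example 2 of \cite{SS} shows that this rule can turn a connected outcome into an empty one. In the range below it has no first-order effect.

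\begin{prop}
Suppose that $n\to\infty$ and $n\le N^{1-\zeta}$ for a fixed $\zeta>0$. Under Bayesian learning by formation history, the process converges almost surely, and the conclusions of Theorem 2 and Proposition 2 hold.
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

The history reveals something only about agents near a pair that has met twice. Very few pairs have done so by the time the limit network is decided.

\section{Conclusion and Future Research}

With an optimistic prior and negligible decay, the lasting effect of incomplete information has a size that can be computed. It depends, to first order, only on the number of agents and the number of valuable ones. When the latter are rare, they end up on the rim of a much larger network of low-value intermediaries.

Our results do not cover a fixed $\delta<1$ as $N\to\infty$. Agents then build shortcuts, and an intermediary can be bypassed. It would be interesting to know how much decay the two-thirds law tolerates. We have also left open the fluctuations of $M$, the case of bounded $n\ge2$, and Bayesian learning when $n$ is of order $N$.

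\appendix
\section*{APPENDIX}

\subsection*{The formation process}

We begin with two facts that hold under either updating rule. Since $\max f\ge c$, Assumption 2 gives $\delta^N\ge1-1/N$.

\medskip\noindent
(F1) \textit{The network is always a forest.} A new link inside a component raises an agent's benefits by at most $N(1-\delta^N)\max f\le N^2(1-\delta)\max f<c$.

\medskip\noindent
Suppose that $i$ and $j$ meet and are either linked or unconnected. Call the component of $j$ in the absence of the link $ij$ the \textit{side} of $j$.

\medskip\noindent
(F2) \textit{Agent $i$ consents if the side of $j$ has at least $r$ agents, or contains an agent whose expected value to $i$ is at least $c$.} In the first case the benefit is at least $r\delta^Nf_{\min}\ge c$. In the second it is at least $c$ if that agent is $j$, and at least $f_{\min}+\delta^Nc\ge c$ otherwise.

\medskip
Linked agents know all types in their component. So when a link is severed, the side that was refused has fewer than $r$ agents, all of low value. In particular, a link with valuable agents on both sides is permanent.

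\begin{proof}[Proof of Proposition 1]
The network, together with the record of who has been connected to whom, is a finite Markov chain. We show that an absorbing state can be reached from every state.

A low-value leaf loses his link when it is selected. Select such links until none is left. Every remaining link then has valuable agents on both sides, and every component without a valuable agent is a singleton. If the state is not absorbing, some pair would form a link. Select it and repeat. A known low-value singleton is refused, so the new link either connects some two agents for the first time or merges two components that contain valuable agents. Each of these can happen only finitely often, so the procedure ends. The chain is therefore absorbed almost surely.

In the limit all leaves are valuable. Two unconnected valuable agents have never been connected, so they would link by (F2). This gives the description of $\g^*$. The last assertion follows because paths between valuable agents are permanent.
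\end{proof}

\begin{proof}[Proof of Lemma 1]
Let $Z(\lambda)$ be the set of agents within distance $r$ in $G(\lambda)$ of a pair that has met at least twice by time $\lambda$. This set increases with $\lambda$ and does not depend on types. Put $Z=Z(\Lambda)$, and let $E_Z$ be the set of edges of $G(\Lambda)$ with an end in $Z$.

The expected number of pairs that meet twice by time $\Lambda$ is at most $\Lambda^2/4$. An edge of $E_Z$ is either such a pair, or the last edge of a path of length at most $r+1$ that starts at a member of such a pair and does not use that pair as an edge. Hence
\begin{equation}\label{EZ}
\E|E_Z|\le\frac{\Lambda^2}4\Big(1+2\sum_{l=1}^{r+1}\Lambda^l\Big)\le\Lambda^{r+3},\qquad |Z|\le2|E_Z|.
\end{equation}
Every agent on the refused side of a link severed by time $\lambda$ has low value and lies in $Z(\lambda)$. This has the following consequence.

\medskip\noindent
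(F3) \textit{Take two agents, each of whom is valuable or outside $Z(\lambda)$. Once they have been connected or have met, they stay connected up to time $\lambda$.} Indeed, no severance can separate them. If they are unconnected when they meet, they are therefore strangers, and they link by (F2).

\medskip
We next show that whp $R$ is connected at time $\Lambda$. With probability at least $1-3^Ne^{-2N}$, the graph $G(50)$ has an edge between any two disjoint sets of size at least $N/5$. Suppose it does. As long as $|Z(\lambda)|\le N/10$, the graph $G(50)-Z(\lambda)$ then has a component $Q(\lambda)$ with more than $0.7N$ vertices. For $\lambda\ge50$ the sets $Q(\lambda)$ decrease, and by (F3) the members of $Q(\lambda)$ are connected in the network at time $\lambda$.

A given valuable agent meets a current member of $Q$ at rate at least $1/2$. Just before or just after such a meeting he is connected to all of $Q$, and by (F3) he stays connected to $Q(\Lambda)$. So the probability that $R$ is not connected at time $\Lambda$ is at most
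\[
3^Ne^{-2N}+\Prob(|Z|>N/10)+ne^{-(\Lambda-50)/2}=o(1).
\]
By Proposition 1, whp $\g^*$ is contained in the network $\g_\Lambda\subset G(\Lambda)$ at time $\Lambda$.

Let $F=T\cap G(\Lambda)$ and $F'$ be the edge sets of the minimum spanning forests of $G(\Lambda)$ and $G(\Lambda)\setminus E_Z$. Then $F\setminus E_Z\subset F'$ and $|F'|\le|F|$, so $|F'\setminus F|\le|E_Z|$. A link of $\g_\Lambda\setminus E_Z$ was formed at the only meeting of its ends. By (F1) and (F3), no path of earlier edges avoiding $Z$ joined these ends, so the link belongs to $F'$. Thus $|\g_\Lambda\setminus T|\le2|E_Z|$. Markov's inequality and \eqref{EZ} finish the proof.
\end{proof}

\subsection*{The spanned subtree}

Write $\varepsilon=\lambda-1$ and $\bar\varepsilon=\min(\varepsilon,1)$. We use the following standard properties of $\theta$. It is concave, and $\theta'=\theta q/(1-\mu)$. Both $\theta$ and $1-\mu$ are of order $\bar\varepsilon$, with $\theta\sim2\varepsilon$ and $1-\mu\sim\varepsilon$ as $\varepsilon\to0$. For $\lambda\ge2$ we have $q<e^{-\lambda/2}$. We also use the elementary bound
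\begin{equation}\label{int}
\int_{1+s}^\infty e^{-\lambda/2}\,\bar\varepsilon^{\,-j}\,d\lambda\le Cs^{1-j}\qquad(s>0,\ j=2,4).
\end{equation}

For a rooted tree $D$, let $w$ be its number of vertices. Let $d_v$ be the number of vertices on the path from the root to $v$, and $s_v$ the number of descendants of $v$, including $v$. Put $\ell=\sum_vd_v=\sum_vs_v$ and $\ell_2=\sum_vd_v^2$.

Let $\E_\mu$ refer to a Galton--Watson tree with Poisson($\mu$) offspring. For any $\mu>0$ it has size $w$ with probability
\[
b_w(\mu)=e^{-\mu w}(\mu w)^{w-1}/w!\le Cw^{-3/2},
\]
and given its size it has the shape of a uniform rooted labelled tree. For $\mu<1$,
\begin{equation}\label{mom}
\begin{gathered}
\E_\mu w=(1-\mu)^{-1},\qquad \E_\mu\ell=(1-\mu)^{-2},\qquad \E_\mu w^2=(1-\mu)^{-3},\\
\E_\mu\ell_2\le2(1-\mu)^{-3},\qquad \E_\mu\ell^2\le C(1-\mu)^{-5}.
\end{gathered}
\end{equation}
The last bound follows from Minkowski's inequality, since the size of generation $j$ has second moment at most $(j+1)\mu^j$.

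For $x\in[0,1]$ define
\[
\varphi(D,x)=(w+1)x-1+(1-x)^{w+1},\qquad
\psi(D,x)=\sum_{v\in D}\big(1-(1-x)^{s_v}\big).
\]
Both vanish at $x=0$ and are non-decreasing, with Lipschitz constants at most $2w$ and $\ell$ respectively. Also $\varphi\le w^2x^2$.

Conditioning on the first generation shows that $y(\lambda,x)=1-\E_\mu(1-x)^w$. Thus $y$ is increasing in $x$ with Lipschitz constant $(1-\mu)^{-1}$, and $y\le\sum_wb_w(\mu)\min(1,wx)\le C\sqrt x$. This formula and the branching property give
\begin{equation}\label{means}
\E_\mu\varphi(D,x)=\frac{x}{1-\mu}-(1-x)\,y(\lambda,x),\qquad
\E_\mu\psi(D,x)=\frac{y(\lambda,x)}{1-\mu}.
\end{equation}

\begin{proof}[Proof of Lemma 2]
The right side of \eqref{ode} vanishes at $x=0$ and $x=1$. It is Lipschitz in $x$ with constant $2q/(1-\mu)$, which is integrable at infinity. So there is a unique solution. It is non-increasing in $\lambda$, takes values in $[p,1]$, and depends continuously on $p$. By dominated convergence $S$ is continuous. Clearly $S(1)=1$, and for $p<1$ we have $y_p\ge y(\lambda,p)>p$, so $S(p)>p$.

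By \eqref{means},
\begin{equation}\label{z}
z_p'=\Phi(\lambda,z_p),\qquad\text{where }\ \Phi(\lambda,z)=\theta q\,\E_\mu\varphi\big(D,\min(z/\theta,1)\big).
\end{equation}
The function $\Phi$ is non-negative and non-decreasing in $z$. Hence $z_p\le p$ and $x_p\le p/\theta$. It follows that
\[
z_p'\le\frac{qp^2}{\theta(1-\mu)^3},\qquad
\theta'y_p\le\frac{qp}{(1-\mu)^2},\qquad
\theta'y_p\le C\theta'\sqrt{p/\theta}.
\]
Integrating, and using \eqref{int}, proves part 1.

Now let $p\to0$. For $t>0$ put $\xi_p(t)=x_p(1+\eta t)/\eta^2$ and $\nu_p(t)=y_p(1+\eta t)/\eta$. Part 1 gives
\begin{equation}\label{bc}
1-Ct^{-3}\le\xi_p(t)\,\theta(1+\eta t)/\eta\le1 .
\end{equation}
So $\xi_p$ and $\nu_p\le C\sqrt{\xi_p}$ are locally bounded on $(0,\infty)$, uniformly in $p$. Equation \eqref{ode} and a Taylor expansion of the logarithm of \eqref{y} give, locally uniformly,
\[
\xi_p'=-\nu_p+o(1),\qquad t\nu_p+\nu_p^2/2=\xi_p+o(1).
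\]
By the Arzel\`a--Ascoli theorem there are subsequential limits $(\xi,\nu)$. Any such limit satisfies $\xi'=-\nu$ and $\nu=\sqrt{t^2+2\xi}-t$, and hence $(t+\nu)\nu'=-2\nu$. Therefore
\[
\frac{d}{dt}\Big[\nu\,(t+\nu/3)^2\Big]=(t+\nu/3)\big[(t+\nu)\nu'+2\nu\big]=0 .
\]
By \eqref{bc}, $t\xi\to1/2$ as $t\to\infty$, and so $t^2\nu\to1/2$. Thus
\[
\nu\,(t+\nu/3)^2=1/2 .
\]
This determines the limit, and gives $\nu(0+)^3=9/2$. We have $\theta'(1+\eta t)\to2$, and part 1 controls the contributions of small and large $t$ to $S(p)$. Hence
\[
S(p)/\eta^2\to2\int_0^\infty\nu\,dt=2\xi(0+)=\nu(0+)^2=(9/2)^{2/3}.\qedhere
\]
\end{proof}

In the next two proofs we may, by symmetry, take $R$ to be a uniform $n$-subset of $I$, independent of the weights. Note that $\eta^3N=n$.

\begin{proof}[Proof of Lemma 3]
For $\lambda\ge\lambda_0$, let $\Gamma(\lambda)$ be the component of $G(\lambda)$ containing $\Gamma_0$. Put $W=|\Gamma(\lambda)|$, $\tilde N=N-W$ and $\tilde\mu=\lambda\tilde N/N$.

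\medskip\noindent
\textit{Step 1: growth of the giant.} We claim that, for some sequence $\gamma_N\to0$, whp
\begin{equation}\label{good}
|W-\theta N|\le\gamma_N\theta N\ \text{ for all }\lambda\ge\lambda_0,\qquad
\tilde N\le Ne^{-\lambda/2}\ \text{ for all }\lambda\ge2 .
\end{equation}
We use the following case of the tail bounds of Bollob\'as and Riordan \cite{BR}. Let the edge probability be $(1+\varepsilon)/N$, with $\varepsilon=O(1)$ and $\varepsilon^3N\to\infty$, and fix $\gamma>0$. Then with probability $1-\exp(-\Omega(\varepsilon^3N))$ the largest component has size within $\gamma\varepsilon N$ of $\theta(1+\varepsilon)N$, and all others have size at most $\gamma\varepsilon N$. Since this holds along every such sequence, it is uniform for $a\eta\le\varepsilon\le K$ with $K$ fixed. Our edge probability shifts $\varepsilon$ by $O(1/N)=o(\eta)$, which is harmless.

Fix a small $\gamma$ and a large $K$. Apply the bound at $K$ and at the times $1+a\eta(1+\gamma)^j\le K$, $j\ge0$. The failure probabilities sum to $o(1)$. So whp, at all these times, the largest component has size $(1\pm\gamma)\theta N$ and the others have size below $\theta N/4$. By induction along the grid, the largest component is $\Gamma$. Monotonicity of $W$ and concavity of $\theta$ then give $|W-\theta N|\le3\gamma\theta N$ on $[\lambda_0,K]$, and also beyond $K$ if $q(K)\le\gamma$. This proves the first claim.

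The second claim follows on $[2,K]$, because $q<e^{-\lambda/2}$ there. After time $K$, each outside vertex meets $\Gamma$ at rate $W/N\ge1/2$. So $e^{\lambda/2}\tilde N/N$ is a supermartingale, and it exceeds one with probability at most $q(K)e^{K/2}+o(1)$. Letting $K\to\infty$ proves \eqref{good}.

Let $\sigma$ be the first time at which \eqref{good} fails, so that $\sigma=\infty$ whp. Before $\sigma$, both $W/N$ and $1-\tilde\mu$ are of order $\bar\varepsilon$, and $\tilde N\le CNe^{-\lambda/2}$.

\medskip\noindent
\textit{Step 2: blocks.} In a random graph on $\tilde N$ vertices with edge probability $\pi=1-e^{-\lambda/N}$, let $D$ be the component of a given vertex, rooted there and equipped with a spanning tree. Its size is dominated by that of a Poisson($\tilde\mu$) Galton--Watson tree. The expected number of paths of length $j$ from the root is at most $\tilde\mu^j$. So, if $\tilde\mu<1$,
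\begin{equation}\label{dom}
\E w\le(1-\tilde\mu)^{-1},\qquad\E\ell\le(1-\tilde\mu)^{-2},\qquad\E w^2\le(1-\tilde\mu)^{-3}.
\end{equation}

Given that $\Gamma_0$ is the unique largest component, the weights of pairs outside it are i.i.d., conditioned on creating no component as large by time $\lambda_0$. If $|\Gamma_0|$ satisfies \eqref{good}, the excluded event has probability at most $N\,\E w^2/|\Gamma_0|^3=O(n^{-2})$. We may therefore drop this conditioning, at a cost of $o(1)$ in total variation. We do so for the rest of the proof.

The set $\Gamma$ grows at times $\tau_1<\tau_2<\cdots$ by absorbing components $D_1,D_2,\dots$, which we call \textit{blocks}. Each block carries its subtree of $T$. The absorbing edge joins a vertex of $D_k$, taken as its root, to a vertex $\alpha_k\in\Gamma_{k-1}$. Here $\Gamma_k=\Gamma(\tau_k)$, and we put $W_k=|\Gamma_k|$.

The history of $\Gamma$ up to time $\lambda$ involves only pairs with an end in $\Gamma(\lambda)$. Given this history, the weights outside are i.i.d., and each of the $W\tilde N$ crossing pairs meets at rate $1/N$. Hence blocks arrive with intensity $W\tilde N/N$, and an arriving block is distributed as the component $D$ above. Given all the blocks and their times, the $\alpha_k$ are independent and uniform on $\Gamma_{k-1}$. From now on, sums over blocks are restricted to $\tau_k\le\sigma$, which whp changes nothing.

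\medskip\noindent
\textit{Step 3: removing the blocks in reverse order.} Let $R_k$ be the set of points at which the paths in $T$ from $R$ first reach $\Gamma_k$. Put $m_k=|R_k|$ and $\hat x_k=m_k/W_k\le n/W_k$. The set $R_{k-1}$ is obtained from $R_k$ by moving its points in $D_k$ to $\alpha_k$. Hence
\[
\Delta_k:=m_k-m_{k-1}=\big(|R_k\cap(D_k\cup\{\alpha_k\})|-1\big)^+ .
\]
Let $Y_k$ be the number of vertices of $D_k$ with a descendant in $R_k\cap D_k$. Then $L=\sum_kY_k$.

Let $\mathcal F_k$ be generated by $\Gamma_0$, all blocks and their times, the $m_j$ with $j\ge k$, and the sets $R_j\cap D_j$ with $j>k$. Given $\mathcal F_k$, the set $R_k$ is a uniform $m_k$-subset of $\Gamma_k$, independent of $\alpha_1,\dots,\alpha_k$. This follows by downward induction, since given also $R_k\cap D_k$ the law of $(R_k\setminus D_k,\alpha_k)$ is invariant under permutations of $\Gamma_{k-1}$.

A given vertex thus lies in $R_k$ with probability $\hat x_k$, and two given vertices do so with probability at most $\hat x_k^2$. Moreover $\Delta_k\le|R_k\cap D_k|$ and $Y_k\le\sum_{v\in R_k\cap D_k}d_v$. Writing $w,\ell,\ell_2$ for the statistics of $D_k$, we obtain
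\begin{equation}\label{cond}
\begin{aligned}
\E[\Delta_k|\mathcal F_k]&\le\min(w\hat x_k,\,w^2\hat x_k^2),&\qquad \E[\Delta_k^2|\mathcal F_k]&\le w\hat x_k+w^2\hat x_k^2,\\
\E[Y_k|\mathcal F_k]&\le\ell\hat x_k,& \E[Y_k^2|\mathcal F_k]&\le\ell_2\hat x_k+\ell^2\hat x_k^2 .
\end{aligned}
\end{equation}
A uniform subset of density $x$ in a set of size $W$ misses $s$ given points with probability $\prod_{i<s}(1-xW/(W-i))^+$. This differs from $(1-x)^s$ by at most $2s/W$. Indeed, for $s\le W/2$ a factor-by-factor comparison bounds the difference by $(2s/W)\,sx(1-x)^{s-1}$, and otherwise the claim is trivial. Therefore
\begin{equation}\label{approx}
\big|\E[\Delta_k|\mathcal F_k]-\varphi(D_k,\hat x_k)\big|\le\frac{4w}{W_k},\qquad
\big|\E[Y_k|\mathcal F_k]-\psi(D_k,\hat x_k)\big|\le\frac{2\ell}{W_k}.
\end{equation}

\medskip\noindent
\textit{Step 4: late blocks.} Fix $A>1$ and put $\lambda_1=1+A\eta$. Multiply the first-moment bounds in \eqref{cond} by the intensity $W\tilde N/N$, and use \eqref{dom} and \eqref{int}. This gives
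\begin{equation}\label{late}
\begin{aligned}
\E\sum_{\tau_k>\lambda_1}\Delta_k&\le\frac{Cn^2}N\int_{\lambda_1}^\infty\frac{e^{-\lambda/2}}{\bar\varepsilon^{\,4}}\,d\lambda\le\frac{Cn}{A^3},\\
\E\sum_{\tau_k>\lambda_1}Y_k&\le Cn\int_{\lambda_1}^\infty\frac{e^{-\lambda/2}}{\bar\varepsilon^{\,2}}\,d\lambda\le\frac{C\eta^2N}{A}.
\end{aligned}
\end{equation}

\medskip\noindent
\textit{Step 5: the law of the blocks in $[\lambda_0,\lambda_1]$.} In this step and the next, all times lie in this window, and implicit constants may depend on $a$ and $A$. Before $\sigma$, the quantities $\theta$ and $1-\mu$ are of order $\eta$, while $q$ and $\mu$ are of order one. Also $\tilde\mu=\mu+O(\gamma_N\eta)$ and $\hat x_k=O(\eta^2)$. The intensity of blocks is $(1+o(1))N\theta q$, and its integral over the window is $O(\eta^2N)$.

Choose $B\to\infty$ so slowly that $B\gamma_N\to0$ and $B^2/n\to0$. Call a block \textit{regular} if it is a tree component of $G$ and $w\le B\eta^{-2}$. For such $w$, an arriving block is a tree of size $w$ with probability
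\begin{multline*}
\binom{\tilde N-1}{w-1}w^{w-2}\pi^{w-1}(1-\pi)^{w(\tilde N-w)+\binom w2-w+1}\\
=b_w(\tilde\mu)\exp\Big(-\frac{(1-\tilde\mu)w^2}{2\tilde N}+O\Big(\frac wN+\frac{w^3}{N^2}\Big)\Big).
\end{multline*}
The exponent is $O(B^2/n)$. Since $\log\mu-\mu$ has derivative $O(\eta)$ here, we also have $b_w(\tilde\mu)/b_w(\mu)=\exp(O(B\gamma_N))$. So each regular shape has $1+o(1)$ times its Poisson($\mu$) Galton--Watson probability, uniformly.

By \eqref{mom}, the Galton--Watson tree has $w>B\eta^{-2}$ with probability $O(\eta/B)$. By the Cauchy--Schwarz inequality, this event contributes $o(\eta^{-1})$ to $\E_\mu w$ and $o(\eta^{-2})$ to $\E_\mu\ell$. Regular blocks therefore account for all but a fraction $o(1)$ of the first two upper bounds in \eqref{dom}. Integrating against the intensity gives
\begin{equation}\label{sums}
\begin{aligned}
\E\sum w(D_k)&=O(\eta N),&\qquad\E\sum\ell(D_k)&=O(N),\\
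\E\sum_{\text{irregular}}w(D_k)&=o(\eta N),&\E\sum_{\text{irregular}}\ell(D_k)&=o(N).
\end{aligned}
\end{equation}
Thus, at densities $O(\eta^2)$, irregular blocks contribute $o_P(n)$ to sums of $\Delta_k$ or $\varphi$, and $o_P(\eta^2N)$ to sums of $Y_k$ or $\psi$.

\medskip\noindent
\textit{Step 6: averaging.} Sum $\Delta_k-\E[\Delta_k|\mathcal F_k]$ and $Y_k-\E[Y_k|\mathcal F_k]$ over regular blocks, in decreasing order of $k$. These sums are martingales. By \eqref{cond}, \eqref{mom} and Step 5, their variances are
\begin{equation}\label{var}
O(\eta^2N\cdot\eta)=O(n)\qquad\text{and}\qquad O(\eta^2N\cdot\eta^{-1})=O\big((\eta^2N)^2/n\big).
\end{equation}
By \eqref{sums}, the errors in \eqref{approx} add up to $O_P(1)$ and $O_P(1/\eta)=O_P(\eta^2N/n)$. Doob's inequality now gives, uniformly over subintervals $J$ of the window,
\begin{equation}\label{one}
\begin{aligned}
\sum_{\tau_k\in J}\Delta_k&=\sum_{\tau_k\in J}\varphi(D_k,\hat x_k)+o_P(n),\\
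\sum_{\tau_k\in J}Y_k&=\sum_{\tau_k\in J}\psi(D_k,\hat x_k)+o_P(\eta^2N).
\end{aligned}
\end{equation}

Next take a deterministic $x\in[0,1]$ with $x=O(\eta^2)$. Sum $\varphi(D_k,x)$ and $\psi(D_k,x)$ over regular blocks, now forward in time, and subtract the compensators. Since $\varphi\le2wx$ and $\psi\le\ell x$, the resulting martingales again have variances as in \eqref{var}. Step 5 identifies the compensators. Uniformly in $J$,
\begin{equation}\label{two}
\begin{aligned}
\sum_{\tau_k\in J}\varphi(D_k,x)&=N\int_J\theta q\,\E_\mu\varphi(D,x)\,d\lambda+o_P(n),\\
\sum_{\tau_k\in J}\psi(D_k,x)&=N\int_J\theta q\,\E_\mu\psi(D,x)\,d\lambda+o_P(\eta^2N).
\end{aligned}
\end{equation}

Put $\tau_0=\lambda_0$. Let $m(\lambda)=m_k$ on $[\tau_k,\tau_{k+1})$ and $\hat x=m/W$. Both $m$ and $W$ are monotone, so $\hat x$ has total variation at most $2n/W_0=O(\eta^2)$. For fixed $\zeta>0$, the window can therefore be split into $O(1/\zeta)$ random intervals, on each of which $\hat x$ stays within $2\zeta\eta^2$ of one point of a deterministic grid of $O(1/\zeta)$ values. Apply \eqref{two} on each interval, which is allowed because it is uniform in $J$. By the Lipschitz bounds and \eqref{sums}, replacing the grid values by $\hat x$ costs $\zeta\,O_P(n)$ and $\zeta\,O_P(\eta^2N)$ respectively.

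Let $\zeta\to0$, and use \eqref{one}, \eqref{means} and $W=(1+o(1))\theta N$. We obtain, uniformly in $\lambda$,
\begin{align}
m(\lambda_1)-m(\lambda)&=N\int_\lambda^{\lambda_1}\Phi\big(s,m(s)/N\big)\,ds+o_P(n),\label{m}\\
\sum_{\tau_k\le\lambda_1}Y_k&=N\int_{\lambda_0}^{\lambda_1}\theta'(s)\,y\big(s,\hat x(s)\big)\,ds+o_P(\eta^2N).\label{Y}
\end{align}

\medskip\noindent
\textit{Step 7: comparison with the differential equation.} Put $\beta=m/N-z_p$. Suppose that $\beta(\lambda)>0$. Let $\lambda'$ be the first later time in the window at which $\beta\le0$, or $\lambda_1$ if there is none. As $\Phi$ is non-decreasing in $z$, equations \eqref{z} and \eqref{m} on $[\lambda,\lambda']$ give $\beta(\lambda)\le\beta(\lambda')+o_P(p)$. Negative values are treated in the same way. Hence
\[
\sup_{[\lambda_0,\lambda_1]}|\beta|\le|\beta(\lambda_1)|+o_P(p).
\]
By \eqref{late} and Lemma 2, $\E\big[|\beta(\lambda_1)|\mathbf 1_{\sigma=\infty}\big]\le Cp/A^3$. Since $A$ is arbitrary, $|R_0|=Nz_p(\lambda_0)+o_P(n)$.

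Choose an absolute constant $C_1\ge1$ with $z_p(1+C_1\eta)\ge p/2$. As $x_p$ is non-increasing and $\theta$ is concave, $z_p(\lambda_0)\ge ap/(2C_1)$. So $|R_0|\ge2$ whp.

Finally, replacing $\hat x$ by $x_p$ in \eqref{Y} changes the right side by at most
\[
N\sup_{[\lambda_0,\lambda_1]}|\beta|\int_{\lambda_0}^\infty\frac{q\,d\lambda}{(1-\mu)^2}+o_P(\eta^2N)
\le\frac{CN}{a\eta}\,|\beta(\lambda_1)|+o_P(\eta^2N).
\]
Combine this with \eqref{late} and the second bound in part 1 of Lemma 2. Whp, $|L-N\int_{\lambda_0}^\infty\theta'y_p|$ is at most $o_P(\eta^2N)$ plus a non-negative variable of mean at most $C\eta^2N(A^{-1}+a^{-1}A^{-3})$. Letting $A\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma 4]
We work with the original law of the weights. Write $G=G(\lambda_0)$, $\theta_0=\theta(\lambda_0)\le2a\eta$ and $\pi=1-e^{-\lambda_0/N}$. Call a vertex of a graph \textit{large} if its component has at least $\theta_0N/3$ vertices. Call the graph \textit{moderate} if it has at most $2\theta_0N$ large vertices. Deleting an edge keeps a graph moderate. Let $\mathcal G$ be the event that $G$ is moderate and $|\Gamma_0|\ge2\theta_0N/3$. It holds whp by the bound quoted in Step 1.

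Given $G$, symmetry shows that all vertices of $\Gamma_0$ are equally likely to lie in $R_0$. On $\mathcal G$ this probability is at most $\bar x=2p/\theta_0$. So a given set of $w$ vertices meets $R_0$ with probability at most $\chi(w)=\min(1,w\bar x)$.

Suppose that $\mathcal G$ holds, and delete from $G$ an edge of $\spn{R_0}$. The component of each of its ends still meets $R_0$, and at least one end is still large. For a graph $H$, let $w_i(H)$ be the size of the component of $i$, and put
\[
\Psi_{ij}(H)=\chi(w_i(H))\,\mathbf 1\{j\text{ is large in }H\text{ and }H\text{ is moderate}\}.
\]
The expected number of edges of $\spn{R_0}$ on $\mathcal G$ is then at most
\[
\sum_{i\ne j}\pi\,\E\Psi_{ij}(G-ij)\le\frac{\pi}{1-\pi}\sum_{i\ne j}\E\Psi_{ij}(G)\le\frac\pi{1-\pi}\,2\theta_0N^2\,\E\chi(w_1(G)).
\]
The first inequality holds because $G-ij$ has the law of $G$ conditioned on the absence of $ij$.

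The size $w_1(G)$ is dominated by that of a Poisson($\lambda_0$) Galton--Watson tree. Hence
\[
\E\chi(w_1(G))\le\theta_0+\sum_wb_w(\lambda_0)\chi(w)\le\theta_0+C\sqrt{\bar x}.
\]
The expected number of edges is therefore at most $CN(\theta_0^2+\sqrt{p\theta_0})\le C\sqrt a\,\eta^2N$. The number of vertices is larger by one, and $\eta^2N\to\infty$.
\end{proof}

\subsection*{Welfare and Bayesian learning}

\begin{proof}[Proof of Proposition 2]
By the computation in (F1), decay costs each agent less than $c$. By Lemma 1 and a Chernoff bound for $G(\Lambda)$, whp all degrees in $\g^*$ are at most $\log^2N$. Under complete information, agent $i$ receives at most $\sum_{j\in R\setminus\{i\}}f(k_j)$. So each member of $\g^*$ gains at least
\[
(M-n)f_{\min}-c(1+\log^2N).
\]
When $p$ is bounded away from one, Lemma 2 shows that $(S(p)-p)/p^{2/3}$ is bounded away from zero. Theorem 2 then gives $M-n\ge N^{1/3}$ whp, so the gain is positive. The agents outside $\g^*$ have low value and receive zero in both settings. This proves part 1.

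In part 2, the total payoff under complete information is $n^2f_H+O(n)$. In $\g^*$ it is $M\big(nf_H+(M-n)f_L\big)+O(M)=(1+o_P(1))M^2f_L$. The ratio follows from Theorem 2.
\end{proof}

\begin{proof}[Proof of Proposition 3]
Add to the state of the Markov chain the set of type vectors consistent with the public history. This set can shrink only finitely often. The argument for Proposition 1 therefore still gives almost sure convergence to a forest with only valuable leaves. Its last assertion also remains true.

Fix the meetings up to a time $\lambda$. We claim that the network history up to $\lambda$ depends only on the types of the agents in $Z(\lambda)$. We argue by induction over the meetings. Suppose that the claim holds for the history before a meeting of $i$ and $j$. The prior is a product measure, and meetings are independent of types. So $i$ holds the prior about every other agent outside $Z(\lambda)$ to whom he has never been connected. His beliefs about agents in $Z(\lambda)$ are a function of the types in $Z(\lambda)$.

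If $i$ and $j$ are connected but not linked, nothing happens. If the side of $j$ has at least $r$ agents, $i$ consents whatever the types. In the remaining case, every agent $v$ on that side who has ever been connected to $i$ lies in $Z(\lambda)$. Indeed, if $ij$ is a current link, this pair has met twice. If it is not, the former path from $v$ to $i$ leaves the side through a severed link, whose ends have met twice. In both cases $v$ is within distance $r$ of that pair. Hence the decision of $i$ depends only on types in $Z(\lambda)$. The same holds for $j$, which proves the claim.

It follows that strangers outside the current set $Z(\lambda)$ hold the prior about each other. So (F3) remains true for agents outside $Z(\lambda)$. By symmetry and \eqref{EZ},
\[
\Prob(R\cap Z\ne\varnothing)\le\frac nN\,\E|Z|\le2N^{-\zeta}\Lambda^{r+3}\to0 .
\]
Thus whp no valuable agent lies in $Z$, and the proof of Lemma 1 applies. The proofs of Theorem 2 and Proposition 2 are then unchanged.
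\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} L. Addario-Berry. The local weak limit of the minimum spanning tree of the complete graph. arXiv:1301.1667, 2013.
\bibitem{ABGM} L. Addario-Berry, N. Broutin, C. Goldschmidt and G. Miermont. The scaling limit of the minimum spanning tree of the complete graph. \textit{Annals of Probability} 45 (2017), 3075--3144.
\bibitem{ABR} L. Addario-Berry, N. Broutin and B. Reed. Critical random graphs and the structure of a minimum spanning tree. \textit{Random Structures and Algorithms} 35 (2009), 323--347.
\bibitem{Aldous} D. Aldous. A random tree model associated with random graphs. \textit{Random Structures and Algorithms} 1 (1990), 383--402.
\bibitem{AS} O. Angel and D. S\'enizergues. The scaling limit of the root component in the wired minimal spanning forest of the Poisson weighted infinite tree. arXiv:2312.14640, 2023.
\bibitem{BG} V. Bala and S. Goyal. A noncooperative model of network formation. \textit{Econometrica} 68 (2000), 1181--1229.
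\bibitem{BR} B. Bollob\'as and O. Riordan. Exploring hypergraphs with martingales. \textit{Random Structures and Algorithms} 50 (2017), 325--352.
\bibitem{BM} N. Broutin and J.-F. Marckert. Convex minorant trees associated with Brownian paths and the continuum limit of the minimum spanning tree. arXiv:2307.12260, 2023.
\bibitem{JWa} M. O. Jackson and A. Watts. The evolution of social and economic networks. \textit{Journal of Economic Theory} 106 (2002), 265--295.
\bibitem{JW} M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. \textit{Journal of Economic Theory} 71 (1996), 44--74.
\bibitem{Mak} L. Makowiec. Fixed forests in the minimum spanning tree and cubic volume growth. arXiv:2608.10654, 2026.
\bibitem{SS} Y. Song and M. van der Schaar. Dynamic network formation with incomplete information. arXiv preprint, November 2013. Numbered references are to this version.
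\bibitem{SS2} Y. Song and M. van der Schaar. Dynamic network formation with foresighted agents. arXiv:1509.00126, 2015.
\bibitem{Watts} A. Watts. A dynamic model of network formation. \textit{Games and Economic Behavior} 34 (2001), 331--341.
\bibitem{ZC} D. K. Zhang and A. Carver. The impact of incomplete information on network formation with heterogeneous agents. arXiv:2105.05072, 2021.
\bibitem{ZS} S. Zhang and M. van der Schaar. Reputational learning and network dynamics. arXiv:1507.04065, 2015.
\end{thebibliography}

\end{document}
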